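# Representation Change and Pseudorandomness in Finite-Field Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating inversion in $\mathbb F_{2^n}$ with the addition of random keys scrambles inputs very slowly, because cross-ratios survive for about $2^n$ rounds. We prove that this obstruction disappears when successive inversions are computed in different bases. For fixed $t\ge4$ and large $n$, alternating between two ordered bases gives almost $t$-wise independence in polynomially many rounds if and only if the bases are not Galois conjugate up to a scalar. When the two field structures share only $\mathbb F_2$, we show that $n^{O(1)}(t+\log(1/\varepsilon))$ rounds give relative error $\varepsilon$ for every $t\le2^n-2$. Exchanging two bits after each inversion is already enough. The main step proves Babai's diameter conjecture for every generating set of $\mathrm{GL}_n(\mathbb F_2)$ that contains a Singer subgroup. A second step shows that two such inversions, together with translations, simulate every reversible circuit with polynomial overhead and no auxiliary bits.

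## 1. Introduction

An ordered basis $B$ turns inversion in $\mathbb F_{2^n}$ into a permutation $\operatorname{Inv}_B$ of $n$-bit strings. Zhang and Zhang [1] proved that two bases give the same permutation exactly when they lie in one Galois orbit. They also showed that the algebraic normal form becomes more complex when the basis is part of the input. Their work suggests a further problem. Each single basis hides the same simple algebraic structure, but how much of that structure survives when inversions in different bases are composed?

### 1.1 Limited Independence and Diameter Bounds

A standard way to certify the absence of structure in a random permutation is $t$-wise independence. Liu, Tessaro and Vaikuntanathan [2] proved almost pairwise independence for substitution-permutation networks built from inversion. For general $t$, they showed by a probabilistic argument that suitable round functions for a key-alternating cipher exist. Liu, Pelecanos, Tessaro and Vaikuntanathan [3] studied keyed inversion in a single basis and showed that it mixes, but only after exponentially many rounds. Designs such as Jarvis [4] and Rain [5] place an $\mathbb F_2$-affine layer after a full-width inversion. We know of no earlier proof that a fixed layer of this kind gives even four-wise independence in polynomially many rounds.

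The difficulty is related to Babai's conjecture [6], which predicts diameter $(\log|G|)^{O(1)}$ for every connected Cayley graph of a nonabelian finite simple group $G$. For $\mathrm{GL}_n(\mathbb F_2)$, a polynomial bound is known for random generators [7] and for generating sets containing a transvection [8, 9]. Jezernik and Miščič [10] recently extended this to generating sets containing an element $g\neq1$ with $g-1$ of bounded rank. The general bound is $2^{O(n\log^2n)}$ [11]. Our setting has two arbitrary Singer subgroups, that is, multiplicative groups of fields of order $2^n$. Their nonidentity elements fix no nonzero vector, so the known polynomial bounds do not apply.

### 1.2 Generation and Mixing

We separate the problem into two questions.

**Question 1 (Efficient generation).** Which permutations are short compositions of translations and inversions in two given bases?

**Question 2 (Mixing).** For which pairs of bases do short random compositions resemble a uniformly random permutation?

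### 1.3 Two Theorem Chains

Each basis defines a field of $n\times n$ binary matrices. We call two bases *coprime* if these fields intersect in $\mathbb F_2$. We call them *equivalent* if one is a scalar multiple of a Galois conjugate of the other. Almost all pairs are coprime, and for prime $n$ every pair is either coprime or equivalent.

**Linear maps.** If a matrix $z\ne1$ is conjugate into a Singer subgroup, then the same conjugation works for $1+z$. A slowly growing ball in the Cayley graph therefore contains many additive relations. We use the polynomial Freiman–Ruzsa theorem to extract a subspace, prove that it is almost invariant under conjugation, and conclude that the ball is nearly the whole group.

**Nonlinear maps.** Once all affine maps are short, we build a Toffoli gate from the six-point orbits of $x\mapsto x+1$ and $x\mapsto1/x$. This lets us compare keyed inversion with random reversible circuits.

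### 1.4 Contributions

- **A sharp criterion for mixing.** For fixed $t\ge4$, inequivalent bases give almost $t$-wise independence in $n^{O(1)}$ rounds, while equivalent bases need $2^{n-3}$ rounds (Theorem 17).
- **All orders of independence.** For coprime bases, $n^{O(1)}(t+\log(1/\varepsilon))$ rounds suffice for every $t\le2^n-2$ (Theorem 15). The linear dependence on $t$ is optimal. Corollary 18 gives the version for a fixed linear layer.
- **A case of Babai's conjecture.** Every generating set of $\mathrm{GL}_n(\mathbb F_2)$ containing a Singer subgroup has diameter $n^{O(1)}$ (Theorem 8).
- **Efficient universality.** For coprime bases, every three-bit reversible gate is a composition of $n^{O(1)}$ translations and inversions (Theorem 13).

## 2. Coordinates and Common Subfields

This section identifies the invariant of a pair of bases that controls mixing. Throughout, $q=2^n$, $F=\mathbb F_q$, $V=\mathbb F_2^n$ and $\sigma(x)=x^2$. We write $J(x)=x^{-1}$, with $J(0)=0$. Logarithms have base two, and $n$ exceeds a sufficiently large absolute constant. Implied constants are absolute unless a subscript indicates otherwise.

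### 2.1 The matrix field of a basis

For an ordered basis $B$, let $[x]_B\in V$ be the coordinate vector of $x\in F$, and put $\operatorname{Inv}_B([x]_B)=[J(x)]_B$.

**Definition 1 (Common subfield).** Let $\mathcal F_B\subset\operatorname{End}(V)$ be the field of maps $[x]_B\mapsto[ax]_B$ with $a\in F$. Set
$$K(B,B')=\mathcal F_B\cap\mathcal F_{B'}.$$
The bases are *coprime* if $K(B,B')=\mathbb F_2$. They are *equivalent* if $B'=c\,\sigma^r(B)$ for some $c\in F^\times$ and some $r$.

When comparing two bases, we identify $V$ with $F$ through $B$. Let $S$ be the $\mathbb F_2$-linear bijection of $F$ taking $B$ to $B'$. Then
$$\operatorname{Inv}_B=J,\qquad \operatorname{Inv}_{B'}=J':=S^{-1}JS,\qquad \mathcal F_B=F,\qquad \mathcal F_{B'}=S^{-1}FS.$$
We say that $S$ is *semilinear over* a subfield $K$ if some automorphism $\theta$ of $K$ satisfies $S(ax)=\theta(a)S(x)$ for all $a\in K$ and $x\in F$.

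**Lemma 2 (Semilinearity).** The field $K(B,B')$ is the largest subfield over which $S$ is semilinear. It equals $F$ if and only if the bases are equivalent.

*Proof.* A subfield $K\subseteq F$ lies in $S^{-1}FS$ exactly when $SKS^{-1}\subseteq F$. Since $F$ has only one subfield of order $|K|$, this means $SKS^{-1}=K$, which is semilinearity over $K$. For $K=F$ it says that $S(x)=S(1)\sigma^r(x)$ for some $r$. ∎

At most $d\,2^{n^2/d}$ maps are semilinear over the subfield of order $2^d$. Hence all but a fraction $O(n^22^{-n^2/2})$ of pairs of bases are coprime.

For an explicit example, let $S$ exchange two basis vectors, so that $S-1$ has rank one. Suppose $S$ is semilinear over $K$. For each $a\in K$, some $x\ne0$ has both $x$ and $ax$ fixed by $S$, so $\theta(a)=a$. The image of $S-1$ is then a $K$-space with two elements, and $K=\mathbb F_2$.

### 2.2 Keyed inversion

Write $\tau_k(x)=x+k$, and let $V^{(t)}$ be the set of $t$-tuples of distinct elements of $V$.

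**Definition 3 (Keyed inversion and independence).** For fixed bases $B_1,\dots,B_R$ and independent uniform keys $k_0,\dots,k_R\in V$, let
$$E=\tau_{k_R}\operatorname{Inv}_{B_R}\tau_{k_{R-1}}\cdots\tau_{k_1}\operatorname{Inv}_{B_1}\tau_{k_0}.$$
A random permutation $E$ is *$(t,\varepsilon)$-independent* if
$$\Bigl|\,|V^{(t)}|\Pr[E(\mathbf x)=\mathbf y]-1\Bigr|\le\varepsilon\qquad\text{for all }\mathbf x,\mathbf y\in V^{(t)}.$$

We always take $0<\varepsilon\le1/2$. Independence then requires $q^{R+1}\ge|V^{(t)}|\ge(q/e)^t$, so $R+1\ge t/2$. Equivalent bases face a much stronger obstruction, which is essentially the lower bound of [3].

**Proposition 4 (Equivalent bases).** If $B_1,\dots,B_R$ are all equivalent and $E$ is $(4,\varepsilon)$-independent, then $R\ge q/8$.

*Proof.* In $B_1$-coordinates, each inversion has the form $x\mapsto c/x$ on $F^\times$. Thus $E$ preserves the cross-ratio of four given inputs unless one of them enters an inversion at zero. This exception has probability at most $4R/q$. A $(4,\varepsilon)$-independent permutation preserves the cross-ratio with probability at most $(1+\varepsilon)/(q-3)<1/2$. ∎

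## 3. Linear Maps Generated by Two Bases

This section proves the diameter bound. We first study almost invariant subspaces, and then show that slow growth produces one.

### 3.1 Almost invariant subspaces

For subspaces of a binary vector space, we use the metric
$$\operatorname{dist}(X,Y)=\dim(X+Y)-\dim(X\cap Y).$$
Wagner [12] and Kazhdan and Polishchuk [13] approximate a subspace that is almost invariant under a whole group by an invariant one. We need a version whose hypothesis involves only short words.

**Lemma 5 (Short words detect invariance).** Let a finite group $G$ act linearly on an $N$-dimensional binary space, and let $\Sigma=\Sigma^{-1}\ni1$ generate $G$. Let $\rho\ge(N+1)^2\log|G|$. If a subspace $H$ satisfies $\operatorname{dist}(H,gH)\le D$ for all $g\in\Sigma^\rho$, then some $G$-invariant subspace $W$ satisfies $\operatorname{dist}(H,W)\le4D$.

*Proof.* Put $\beta=(N+1)^{-2}$. Since $(1+\beta)^\rho\ge|G|$, some $j\le\rho$ has $|\Sigma^{j+1}|\le(1+\beta)|\Sigma^j|$. Define
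$$\varphi(X)=\frac1{|\Sigma^j|}\sum_{g\in\Sigma^j}\operatorname{dist}(X,gH).$$
For $s\in\Sigma$, at most $\beta|\Sigma^j|$ elements of $s^{-1}\Sigma^j$ lie outside $\Sigma^j$. Together with the triangle inequality, this gives
$$\varphi(sX)\le\varphi(X)+\beta N,\qquad|\varphi(X)-\operatorname{dist}(X,H)|\le D.\tag{1}$$
Since $\operatorname{dist}(X,Y)=2\dim(X+Y)-\dim X-\dim Y$, the function $\varphi$ is submodular:
$$\varphi(X)+\varphi(X')\ge\varphi(X+X')+\varphi(X\cap X').$$

The function $\lambda\mapsto\min_X(\varphi(X)+\lambda\dim X)$ is concave and has at most $N+1$ linear pieces. It is therefore linear on a subinterval of $[-1/2,1/2]$ of length $2\eta=1/(N+1)$. Let $\lambda$ be the midpoint, $k$ the slope, and $\mu$ the value at $\lambda$. Put $\psi(X)=\varphi(X)+\lambda\dim X$. Comparison at the two endpoints gives
$$\psi(X)\ge\mu+\eta\,|\dim X-k|.$$

Choose $W$ with $\psi(W)=\mu$, so that $\dim W=k$. If $X\ne W$ also has dimension $k$, then
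$$\psi(X)+\mu\ge\psi(X+W)+\psi(X\cap W)\ge2\mu+2\eta.$$
By (1), $\psi(sW)\le\mu+\beta N<\mu+2\eta$. Hence $sW=W$ for every $s\in\Sigma$.

Finally, $\psi(W)\le\psi(H)$ and (1) give
$$\operatorname{dist}(W,H)-D\le\varphi(W)\le\varphi(H)+\tfrac12|\dim H-\dim W|\le D+\tfrac12\operatorname{dist}(W,H).\qquad∎$$

Fix a proper subfield $K\subset F$, and put
$$m=[F:K],\qquad\mathcal M=\operatorname{End}_K(F),\qquad G=\mathrm{GL}_K(F),\qquad N=\dim_{\mathbb F_2}\mathcal M\le n^2.$$
Let $\mathcal M_0$ be the space of maps whose trace over $K$ is zero. The next fact is classical, and we include a short proof.

**Lemma 6 (Invariant subspaces).** An $\mathbb F_2$-subspace $W\subseteq\mathcal M$ that is invariant under conjugation by $G$ either lies in $K$ or contains $\mathcal M_0$.

*Proof.* The square-zero maps of $K$-rank one form a single conjugacy class and generate $\mathcal M_0$ additively. It suffices to find one in $W$, given $x\in W\setminus K$. Choose $v$ with $xv\notin Kv$.

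Suppose $m\ge3$. Choose nonzero $K$-linear functionals $f,f'$ vanishing at $v$, with $f(xv)=1$ and $f'(xv)=0$. Put $e(w)=f(w)v$ and $e'(w)=f'(w)v$. The conjugates of $x$ by $1$, $1+e$, $1+e'$ and $1+e+e'$ sum to $exe'+e'xe=e'$.

Suppose $m=2$. In the basis $(xv,v)$ we have $x_{12}=1$. Since $|K|\ge8$, we can choose $\mathbb F_2$-independent $\mu_1,\mu_2,\mu_3\in K$. Let $\mu_4$ be their sum, and add the conjugates of $x$ by the four matrices $\operatorname{diag}(1,\mu_i)$. Only the $(1,2)$ entry survives, and it equals
$$\sum_i\mu_i^{-1}=\frac{(\mu_1+\mu_2)(\mu_1+\mu_3)(\mu_2+\mu_3)}{\mu_1\mu_2\mu_3\mu_4}\ne0.\qquad∎$$

### 3.2 Growth from additive relations

The use of sum-product phenomena to prove growth in matrix groups goes back to Helfgott [14]. Here we use addition in the full matrix algebra, through two results whose constants do not depend on the dimension. Let $X$ be a nonempty subset of a finite binary vector space, and let $\kappa\ge2$.

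- **Balog–Szemerédi–Gowers** [15, Section 2.5]. If at least $|X|^2/\kappa$ pairs in $X\times X$ have their sum in $X$, then some $X'\subseteq X$ satisfies $|X'|\ge\kappa^{-O(1)}|X|$ and $|X'+X'|\le\kappa^{O(1)}|X'|$.
- **Polynomial Freiman–Ruzsa** [16]. If $|X+X|\le\kappa|X|$, then $X$ is covered by at most $2\kappa^{12}$ cosets of a subspace of size at most $|X|$.

**Proposition 7 (Growth).** Let $\Sigma=\Sigma^{-1}$ generate $G$ and contain $F^\times$. Let $A=\Sigma^\rho$ with $\rho\ge n^7$, and put $\kappa=n|A^{10}|/|A|$. Then
$$\min\{\log|A|,\;N-\log|A|\}=O(\log\kappa).$$

*Proof.* *Step 1: a subspace containing many short words.* At least $q/2$ elements $a$ generate $F$ as a field. Let $Q\subseteq A^3$ consist of all $hah^{-1}$ with $h\in A$ and $a$ such a generator. A given element of $Q$ arises from at most $n$ values of $a$, namely the roots of its minimal polynomial over $\mathbb F_2$. For each $a$ it arises from at most $q-1$ values of $h$, because the centralizer of $a$ is $F^\times$. Hence $|Q|\ge|A|/(2n)$.

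For $g\in A$ and $z=hah^{-1}\in Q$, the three matrices
$$g,\qquad gz,\qquad g+gz=gh(1+a)h^{-1}$$
belong to $A^4$. Thus at least $|A|^2/(2n)\ge|A^4|^2/\kappa^2$ pairs in $A^4\times A^4$ have their sum in $A^4$. Apply the two results above, and take the span of the coset that meets $A^4$ most. We obtain a subspace $H\subseteq\mathcal M$ and a set $Y=H\cap A^4$ with
$$|H|\le2|A^4|,\qquad|Y|\ge\kappa^{-O(1)}|A|.$$
In particular,
$$\dim H=\log|A|+O(\log\kappa).\tag{2}$$

*Step 2: normalization.* For $y\in Y$, the subspace $Hy^{-1}$ contains $Yy^{-1}$. This set has density $\alpha=|Y|/|A^8|\ge\kappa^{-O(1)}$ in $A^8$. Put
$$D=2\log\frac{9|H|}{\alpha^2|A^8|}=O(\log\kappa).$$
If two of these subspaces are at distance greater than $D$, their intersection has fewer than $\alpha^2|A^8|/9$ elements. There cannot be $k=\lceil2/\alpha\rceil\le3/\alpha$ of them at pairwise distances greater than $D$. Otherwise the corresponding sets would have a union of density at least
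$$k\alpha-\binom k2\frac{\alpha^2}9>1.$$
Take a maximal family with pairwise distances greater than $D$, and apply the pigeonhole principle. We obtain $H_0=Hy_0^{-1}$ with $y_0\in Y$, and a set $Y_0\subseteq Y$ with $|Y_0|\ge\alpha|Y|/3$, such that
$$\operatorname{dist}(Hy^{-1},H_0)\le D\qquad\text{for all }y\in Y_0.\tag{3}$$

*Step 3: almost invariance.* Fix $g\in A$, and put $Y_1=gY_0g^{-1}\subseteq A^6$. Since $Y_1^{-1}Y_0\subseteq A^{10}$, there is $s$ for which $Z=Y_0\cap Y_1s$ satisfies
$$|Z|\ge|Y_0|^2/|A^{10}|\ge\kappa^{-O(1)}|H|.$$
Choose $z\in Z$ and write $z=gyg^{-1}s$ with $y\in Y_0$. Then
$$Zz^{-1}\subseteq Hz^{-1}\cap g(Hy^{-1})g^{-1}.$$
These two subspaces are therefore at distance $O(\log\kappa)$. Applying (3) to $z$ and to $y$ gives
$$\operatorname{dist}(H_0,gH_0g^{-1})=O(\log\kappa).$$
Since $n^7\ge(N+1)^2\log|G|$, Lemma 5 provides a conjugation-invariant subspace $W$ with $\operatorname{dist}(H_0,W)=O(\log\kappa)$.

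*Step 4: the two alternatives.* Suppose that $W\subseteq K$ or $|Y_0|\le|K|$. Then $\log|A|\le n/2+O(\log\kappa)$. Since $\log|A|\ge n-1\ge3n/4$, we obtain $\log|A|=O(\log\kappa)$.

Otherwise $W\supseteq\mathcal M_0$ by Lemma 6, and some $y\in Y_0$ has $x=y_0y^{-1}\notin K$. Since $H_0x=Hy^{-1}$, (3) gives $\operatorname{dist}(W,Wx)=O(\log\kappa)$. The trace pairing is nondegenerate, so $\mathcal M_0$ and $\mathcal M_0x$ are distinct $K$-hyperplanes. Hence $W+Wx=\mathcal M$, and $N-\dim W=O(\log\kappa)$. Now (2) gives $N-\log|A|=O(\log\kappa)$. ∎

### 3.3 The diameter bound

**Theorem 8 (Generating sets containing a Singer subgroup).** Let $K$ be any subfield of $F$. If $\Sigma=\Sigma^{-1}$ generates $\mathrm{GL}_K(F)$ and contains $F^\times$, then every element of $\mathrm{GL}_K(F)$ is a product of $n^{O(1)}$ elements of $\Sigma$.

*Proof.* The case $K=F$ is trivial. Otherwise put $a(\rho)=\log|\Sigma^\rho|\ge n-1$. Proposition 7 gives an absolute $c\in(0,1)$ such that
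$$a(10\rho)-a(\rho)\ge c\min\{a(\rho),N-a(\rho)\}-\log n\qquad(\rho\ge n^7).$$
Start at $\rho=n^7$ and repeatedly multiply $\rho$ by ten. While $a\le N/2$, each step multiplies $a$ by at least $1+c/2$. Afterwards each step multiplies $N-a$ by at most $1-c/2$, until $N-a\le(2/c)\log n$. Both phases take $O(\log n)$ steps. Thus some $\rho=n^{O(1)}$ gives a ball $A$ with $|G|/|A|\le n^{2/c}$.

In the Cayley graph generated by $A$, take every third vertex of a geodesic. Their closed neighborhoods are disjoint and have size $|A|$. This graph therefore has diameter at most $3|G|/|A|$. ∎

For $K=\mathbb F_2$, this is the bound predicted by Babai's conjecture. It also covers every generating set containing $\sigma$ and multiplication by one primitive element $a$. Indeed, $\sigma a^j\sigma^{-1}=a^{2j}$ gives all elements of $F^\times$ length $O(n)$.

**Corollary 9 (Two bases).** Let $K=K(B,B')$. Every element of $\mathrm{GL}_K(V)$ is a product of $n^{O(1)}$ elements of $\mathcal F_B^\times\cup\mathcal F_{B'}^\times$.

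*Proof.* Let $\Gamma$ be the group generated by this union. Kantor [17] proved that a subgroup of $\mathrm{GL}(V)$ containing a Singer subgroup has a normal subgroup $\mathrm{GL}_{K'}(V)$, for some field $K'\subseteq\operatorname{End}(V)$. The centralizer of that subgroup in $\operatorname{End}(V)$ is $K'$. Since $K$ commutes with $\Gamma$, we get $K\subseteq K'$.

The group $\Gamma$ acts on $K'$ by field automorphisms. At least $(q-1)/n>\sqrt q$ elements of $\mathcal F_B^\times$ act trivially, and these generate the field $\mathcal F_B$. As $\mathcal F_B$ is its own centralizer, $K'\subseteq\mathcal F_B$. The same holds for $B'$. Hence $K'=K$ and $\Gamma=\mathrm{GL}_K(V)$, so Theorem 8 applies. ∎

## 4. Reversible Gates from Two Inversions

We now pass from linear maps to nonlinear gates. Let $U$ be the group of translations, and let $\ell(g)$ be the word length of $g$ in $U\cup\{J,J'\}$. The mixing argument will use the set
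$$\Delta=U\cup JUJ\cup J'UJ'.$$

### 4.1 Transpositions and affine maps

The first part of the next lemma follows the idea of Carlitz [18].

**Lemma 10 (Bounded words).**

1. Every transposition, and every element of $\mathcal F_B^\times$, is a word of length $O(1)$ in $U\cup\{J\}$. The same holds for $B'$ and $J'$.
2. Every even permutation $g$ is a product of $O(\ell(g))$ elements of $\Delta$.

*Proof.* For $a\ne0$, let $w_a=\tau_aJ\tau_{1/a}J\tau_a$. Direct substitution shows that $w_a$ exchanges $0$ and $a$ and sends every other $x$ to $a^2/x$. In particular, $w_1J=(0\;\,1)$.

Given $c\ne0$, choose $z\notin\{0,1\}$ with $z/(z+1)\notin\{c,1/c\}$, and define $a$ by $a^2=c(z^2+z)$. Then $a\notin\{0,z,z+1\}$, so $w_a\tau_z$ takes $\{0,1\}$ to a pair with difference $c$. Conjugating $(0\;\,1)$ by these maps and by translations gives all transpositions. Finally, $(0\;\,a)w_aJ$ is multiplication by $a^2$. The argument for $B'$ is the same.

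For the second part, note that translations are even, while $J$ and $J'$ are odd. A word in $U\cup\{J\}$ representing an even permutation thus contains an even number of letters $J$. It can be regrouped as a word in $U\cup JUJ$, and likewise for $J'$.

Fix a transposition $s$. In a shortest word for $g$, insert $ss$ after every prefix representing an odd permutation. This splits $g$ into $\ell(g)$ even factors $s^ihs^j$, where $h$ is a letter and $i,j\in\{0,1\}$. By the first part, each factor is a bounded word involving only one of the two inversions. It therefore has bounded length in $\Delta$. ∎

Together with Corollary 9, this gives
$$\ell(g)\le n^{O(1)}\quad\text{for every }K(B,B')\text{-affine permutation }g.\tag{4}$$
For the rest of this section the bases are coprime, so (4) covers all $\mathbb F_2$-affine permutations.

### 4.2 Controlled permutations of six points

The maps $\tau_1$ and $J$ partition $\Omega=\{x\in F:x^4\ne x\}$ into orbits of size six. We list the orbit of $x$ as
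$$(h_1(x),\dots,h_6(x))=\Bigl(x,\;x+1,\;\frac1x,\;\frac1x+1,\;\frac1{x+1},\;\frac1{x+1}+1\Bigr).$$
On the indices, $\tau_1$ acts as $(12)(34)(56)$ and $J$ acts as $(13)(25)(46)$. Each orbit consists of three *pairs* $\{y,y+1\}$. The six choices of base point list these pairs in the six possible orders.

Suppose $X\subseteq\Omega$ meets each orbit at most once. For $\gamma\in\operatorname{Alt}(6)$, let $\gamma_X$ send $h_i(x)$ to $h_{\gamma(i)}(x)$ for all $x\in X$ and fix all other points.

**Lemma 11 (Control by four linear forms).** Let $\Lambda:F\to\mathbb F_2^4$ be linear with $\Lambda(1)=0$, and let $a,b,c\in\mathbb F_2^4$ be distinct. The set
$$X=\{x\in\Omega:\Lambda(x)=a,\ \Lambda(1/x)=b,\ \Lambda(1/(x+1))=c\}$$
meets each orbit at most once, and $\ell(\gamma_X)\le n^{O(1)}$ for every $\gamma\in\operatorname{Alt}(6)$.

*Proof.* The three distinct values determine the order of the pairs, and hence the base point. For the length bound, we may assume $X\ne\emptyset$.

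For each affine function $\lambda:\mathbb F_2^4\to\mathbb F_2$, the map $\theta_\lambda(x)=x+\lambda(\Lambda(x))$ is an affine involution preserving every pair. Let $\mathcal G$ be the group of permutations of $\Omega$ generated by these maps and $J$. Label each orbit by the multiset of values of $\Lambda$ on its three pairs. Orbits with the same label are isomorphic $\mathcal G$-sets, through $h_i(x)\mapsto h_i(x')$ for base points giving the same ordered values. Hence $|\mathcal G|=O(1)$.

Let $\mathcal O$ be an orbit with label $T=\{a,b,c\}$. Three distinct binary vectors are affinely independent, so $\mathcal G$ induces $(12)$, $(34)$ and $(56)$ on $\mathcal O$. These and their $J$-conjugates $(35)$, $(16)$, $(24)$ generate $\operatorname{Sym}(6)$.

Let $T'\ne T$ be another label that occurs. We find an element acting nontrivially on $\mathcal O$ and trivially on the orbits labelled $T'$.

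- If $T$ is not contained in the affine span of $T'$, take $\theta_\lambda$ with $\lambda$ vanishing on $T'$ but not on all of $T$.
- Otherwise $T$ and $T'$ are distinct triples in one affine plane. After renaming, $T'=\{b,c,a+b+c\}$. Choose $\lambda(a)=\lambda(c)=0$ and $\lambda(b)=1$. Then $\theta_\lambda$ exchanges one pair of $\mathcal O$ and two pairs of each orbit labelled $T'$. The product $\theta_\lambda J$ has order four on the former and six on the latter. Take its sixth power.

The kernel of the action on the orbits labelled $T'$ thus induces a nontrivial normal subgroup of $\operatorname{Sym}(\mathcal O)$, which contains $\operatorname{Alt}(6)$. If two normal subgroups of $\mathcal G$ have this property, so does their intersection, because it contains their commutator and $\operatorname{Alt}(6)$ is perfect. Intersecting over all $T'$ shows that $\gamma_X|_\Omega\in\mathcal G$.

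This element is a bounded word in $J$ and affine maps. Transpositions correct its action on the at most four points outside $\Omega$. Now apply (4) and Lemma 10. ∎

Choose a basis $e_1=1,e_2,\dots,e_n$ of $F$, and write $x_l$ for the coordinates of $x$. For $x\in\Omega$ and $l\ge2$, define the column
$$\phi_l(x)=\bigl(x_l,\;(1/x)_l,\;(1/(x+1))_l\bigr)^{\mathsf T}.$$
A *cell* is a set
$$\{x\in\Omega:\phi_l(x)\in Q_l\text{ for }2\le l\le n\},\qquad Q_l\subseteq\mathbb F_2^3,$$
subject to one condition. For some three indices, not necessarily distinct, the sets $Q_l$ are singletons whose columns form a matrix with distinct rows. The next proof uses Barrington's commutator method [19].

**Lemma 12 (Control by a cell).** Every cell $X$ meets each orbit at most once, and $\ell(\gamma_X)\le n^{O(1)}$ for every $\gamma\in\operatorname{Alt}(6)$.

*Proof.* Let $X_0$ be defined by the three singleton conditions alone. By Lemma 11, it meets each orbit at most once. Each set $X_l=\{x\in X_0:\phi_l(x)\in Q_l\}$ is a disjoint union of at most eight sets covered by that lemma. Hence $\ell(\gamma_{X_l})\le n^{O(1)}$.

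For $X',X''\subseteq X_0$ we have
$$[\alpha_{X'},\beta_{X''}]=[\alpha,\beta]_{X'\cap X''}.$$
Every element of $\operatorname{Alt}(6)$ is a product of boundedly many commutators. Intersecting two sets therefore multiplies the maximal word length by at most a constant. Forming $X=\bigcap_lX_l$ along a binary tree of depth $\lceil\log n\rceil$ proves the bound. ∎

### 4.3 The Toffoli gate

**Theorem 13 (Efficient universality).** If $B$ and $B'$ are coprime, every reversible gate acting on three bits of $V$ is a product of $n^{O(1)}$ elements of $\Delta$.

*Proof.* Such gates are even permutations, and each is a bounded product of affine maps and Toffoli gates. All Toffoli gates are linearly conjugate to $T(x)=x+x_3x_4e_1$. By (4) and Lemma 10, it suffices to bound $\ell(T)$.

Write $p(x)$ for the transposition $(x\;\,x+1)$. These transpositions commute. Put $Y=\{x:x_2=0,\ x_3=x_4=1\}$. Then
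$$T=\prod p(x)\,p(x+e_2),\tag{5}$$
where $x$ runs over one representative of each pair in $Y$.

Let $Z$ consist of $F\setminus\Omega$ and the points for which two of $x$, $1/x$, $1/(x+1)$ differ by an element of $\langle1,e_2\rangle$. Each of these twelve equations has at most two solutions, so $|Z|\le28$. Also $Z+1=Z$. The factors of (5) with $x\in Z$ have bounded total length by Lemma 10.

For $x\notin Z$, the matrix with columns $\phi_3(x),\dots,\phi_n(x)$ has distinct rows. Replacing $x$ by $x+1$ exchanges its second and third rows. From each pair in $Y\setminus Z$, select the point whose second row precedes its third lexicographically. Classify the selected points by the first position at which each two rows differ, together with the columns at those three positions. This partitions them into $O(n^3)$ cells.

Let $X$ be one of these cells. There are $i\ge3$ and $\epsilon\in\mathbb F_2$ such that $x_i=\epsilon$ and $(1/x)_i=\epsilon+1$ throughout $X$. Put
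$$g=\bigl((12)(34)\bigr)_X=\prod_{x\in X}p(x)\,p(1/x),\qquad\theta(y)=y+(y_i+\epsilon+1)e_2.$$
For $x\in X$, the affine involution $\theta$ translates the pair of $x$ by $e_2$ and fixes the pair of $1/x$. Hence
$$g\,\theta g\theta=\prod_{x\in X}p(x)\,p(x+e_2).$$
This has length $n^{O(1)}$ by Lemma 12. Multiplying over the cells gives the remaining factors of (5). ∎

## 5. Mixing of Keyed Inversion

We now convert the word-length bounds into independence. Let $\mathcal H_t$ be the Euclidean space of real functions on $V^{(t)}$ with sum zero. Permutations of $V$ act on it isometrically. Define
$$\delta_t(B,B')=\min_{f\in\mathcal H_t,\ \|f\|=1}\ \max_{g\in\Delta}\|gf-f\|.$$
If a product of $k$ elements of $\Delta$ moves $f$ by distance $d$, then one of those elements moves $f$ by at least $d/k$.

### 5.1 Coprime bases

**Lemma 14 (Two rounds contract).** Suppose $\delta_t(B_j,B_{j+1})\ge\delta>0$ for all $j$. Then $E$ is $(t,\varepsilon)$-independent whenever $R\ge C_0\delta^{-2}(tn+\log(1/\varepsilon))$, where $C_0$ is absolute.

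*Proof.* Averaging over $U$ is an orthogonal projection $P$ on $\mathcal H_t$. For two consecutive inversions $J$ and $J'$, the operators $P_1=JPJ$, $P_2=P$ and $P_3=J'PJ'$ project onto the vectors fixed by the three subgroups forming $\Delta$. Moreover,
$$\|PJ'PJP\|=\|P_3P_2P_1\|.$$
Take a unit vector $f_0$, and put $f_i=P_if_{i-1}$ and $\eta=1-\|f_3\|^2$. Orthogonality gives $\sum_i\|f_i-f_{i-1}\|^2=\eta$, so $\|f_i-f_0\|\le\sqrt{3\eta}$. Every element of $\Delta$ fixes one of $f_1,f_2,f_3$. Hence $\delta\le2\sqrt{3\eta}$, and
$$\|PJ'PJP\|^2\le1-\delta^2/12.$$
The expected action of $E$ on $\mathcal H_t$ therefore has norm at most $\exp(-\lfloor R/2\rfloor\delta^2/24)$. For the stated $R$, this is at most $\varepsilon q^{-t}$. Apply this bound to the indicator of $\mathbf x$ minus its mean. ∎

**Theorem 15 (All orders of independence).** There is an absolute constant $C$ with the following property. If consecutive bases are coprime and $1\le t\le2^n-2$, then $E$ is $(t,\varepsilon)$-independent whenever
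$$R\ge n^C\bigl(t+\log(1/\varepsilon)\bigr).\tag{6}$$

*Proof.* Consider a uniformly random reversible gate on three randomly chosen bits. Chen, Haah, Haferkamp, Liu, Metger and Tan [20, Theorem 1.1], building on Kassabov's expanders, proved the following for all $n\ge4$ and $t\ge1$. The expected action of this gate on functions on $V^t$ differs from the average over $\operatorname{Alt}(V)$ by at most $1-\Omega(n^{-3})$ in operator norm.

For $t\le q-2$, the group $\operatorname{Alt}(V)$ is transitive on $V^{(t)}$, so its average vanishes on $\mathcal H_t$. Every unit vector of $\mathcal H_t$ is therefore moved a distance $\Omega(n^{-3})$ by some gate. Theorem 13 gives $\delta_t\ge n^{-O(1)}$, and Lemma 14 applies. ∎

### 5.2 Arbitrary inequivalent bases

For composite $n$, the common subfield can lie strictly between $\mathbb F_2$ and $F$. For fixed $t$, the following lemma replaces the Toffoli construction.

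**Lemma 16 (Affine maps over a proper subfield).** Fix $t$, and let $K$ be a proper subfield of $F$. There is an even $k\le12t^2$ with the following property. Let
$$w=g_kJg_{k-1}\cdots g_1Jg_0,$$
where the $g_i$ are independent uniform $K$-affine permutations. Then the total variation distance of $w(\mathbf x)$ from the uniform distribution on $V^{(t)}$ is $o(1)$ as $n\to\infty$, uniformly in $K$ and $\mathbf x\in V^{(t)}$.

*Proof.* Put $m=[F:K]$ and $r=|K|$.

Suppose first that $m\ge2t$. Conditional on the linear part of $g_0$, the points entering $J$ are $z_i+u$, with distinct $z_i$ and uniform $u$. Each nonzero $(c_i)\in K^t$ gives at most $t-1$ solutions of $\sum_ic_i/(z_i+u)=0$. The inverses are thus $K$-linearly independent, except with probability at most $tr^t/q\le t/\sqrt q$. The linear part of $g_1$ makes them uniform among independent tuples, which form a fraction $1-o(1)$ of $V^{(t)}$. Further independent permutations cannot increase the distance from uniform, so $k=2$ works.

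Now suppose $2\le m<2t$, so that $r\to\infty$. Put $k=6mt$. The embeddings of $F$ over $K$ identify $F\otimes_K\overline K$ with $\overline K^m$. In these coordinates, $J$ is coordinatewise inversion, and the $t$ points of $\mathbf x$ have distinct values in every coordinate. Let $\mathcal P$ be the smooth irreducible variety $\mathrm{AGL}_m^{k+1}$. Consider the map
$$\Psi_{\mathbf x}(g_0,\dots,g_k)=w(\mathbf x)\in\mathbb A^{mt}$$
on the open subset of $\mathcal P$ where no zero coordinate is inverted.

We construct a preimage of the generic point $\mathbf y$ over the field $\overline K(\mathbf y)$. The map $z\mapsto1/z+1$ has order three. Let $v$ have entry zero in position $i$ and one elsewhere. Then $(\tau_vJ)^3$ inverts only coordinate $i$, provided this coordinate is nonzero and the others avoid $\{0,1\}$. For any finite set of points, the latter condition can be arranged by conjugating with a translation in the other coordinates. Two such inversions and three affine maps give the shear
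$$z_j\longmapsto z_j+\frac c{z_i+a}\qquad(j\ne i)$$
on any finite set where $z_i\ne a$. This uses six letters $J$.

If our $t$ points have distinct $i$th coordinates, choose $t$ distinct values of $a$ avoiding them. The resulting Cauchy matrix is invertible, so $t$ shears can assign arbitrary $j$th coordinates. Use $i=1$ to make coordinates $2,\dots,m$ agree with $\mathbf y$. Then use $i=2$ to correct coordinate $1$. This gives a preimage with exactly $6mt$ inversions.

The generic fiber of $\Psi_{\mathbf x}$ is irreducible and regular, and we have shown that it has a rational point. It is therefore geometrically irreducible, of dimension $\dim\mathcal P-mt$. Call $(\mathbf x,\mathbf y)$ exceptional if the corresponding fiber is not geometrically irreducible of this dimension. The exceptional set is constructible [21, §9] and depends only on $m$ and $t$. For each of our tuples $\mathbf x$, its slice omits the generic point, and so lies in a hypersurface of degree $O_t(1)$.

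Returning to $K$-coordinates is a linear change and preserves degrees. Thus only $O_t(r^{mt-1})$ points $\mathbf y\in F^t$ are exceptional. Every other fiber is defined over $K$ by boundedly many equations and inequations of bounded degree. By the Lang–Weil estimate [22], its number of $K$-points is
$$\bigl(1+O_t(r^{-1/2})\bigr)r^{\dim\mathcal P-mt}.$$
Since $|\mathcal P(K)|\le r^{\dim\mathcal P}$, all but $o(q^t)$ points $\mathbf y$ have probability at least $(1-o(1))q^{-t}$. ∎

**Theorem 17 (Criterion for mixing).** There is an absolute constant $C$ such that, for every $t\ge4$ and all $n$ sufficiently large in terms of $t$, the following hold.

1. If no two consecutive bases are equivalent, then $E$ is $(t,\varepsilon)$-independent whenever (6) holds.
2. If all the bases are equivalent, then $(t,\varepsilon)$-independence requires $R\ge2^{n-3}$.

*Proof.* Take two consecutive inequivalent bases. Their common subfield $K$ is proper by Lemma 2. Let $M$ be the transition matrix of the word $w$ from Lemma 16, and let $\Pi$ be the uniform transition matrix. The absolute row sums of $M-\Pi$ are $o(1)$. Its absolute column sums are at most two, since both matrices are doubly stochastic. Hence $\|M-\Pi\|=o(1)$ by Schur's test.

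Every unit vector of $\mathcal H_t$ is therefore moved at least $1/2$ by some value of $w$. This permutation is even, because $k$ is even and affine maps are even. By (4) and Lemma 10, it has length $t^2n^{O(1)}$ in $\Delta$. Taking also $n\ge t$ gives $\delta_t\ge n^{-O(1)}$, and Lemma 14 proves the first part. The second follows from Proposition 4 by restricting to four inputs. ∎

### 5.3 A fixed linear layer

**Corollary 18 (One round function).** Let $L$ be an $\mathbb F_2$-linear bijection of $F$. Consider an initial key addition followed by $R$ rounds $x\mapsto L(x^{-1})+k_j$, with independent uniform keys.

1. If $L$ is semilinear over no subfield larger than $\mathbb F_2$, then (6) gives $(t,\varepsilon)$-independence for every $t\le2^n-2$. This includes the exchange of two bits.
2. For fixed $t\ge4$ and large $n$, (6) gives $(t,\varepsilon)$-independence unless $L$ has the form $L(x)=cx^{2^r}$. In that case at least $2^{n-3}$ rounds are needed.

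*Proof.* Move all factors $L$ to the output. The keys remain independent and uniform, and the $j$th inversion becomes $L^{-(j-1)}JL^{j-1}$. The cipher is thus $L^R$ composed with keyed inversion in the bases $B_j=L^{j-1}(B_1)$. Since $B_{j+1}=L(B_j)$, the result follows from Lemma 2 and Theorems 15 and 17. ∎

## 6. Discussion

**Redundancy and mixing.** The Galois orbits of [1] describe when two inversion maps coincide. Theorem 17 shows that the same orbits, enlarged by scalars, are the only obstruction to polynomial mixing for fixed $t$. The bases need not be random or far apart. In the coprime case, the pointwise estimate of Theorem 15 limits any observer making $t$ adaptive forward or inverse queries to advantage $\varepsilon$, regardless of computing power.

**Limits of the results.** We have not computed the exponent $C$, and the proof would give a large value. The keys are independent and the number of rounds grows with $t$, so the results do not establish the security of the short ciphers in [4, 5]. Theorem 8 proves that short words exist but gives no efficient way to find them. For a common subfield strictly between $\mathbb F_2$ and $F$, we treat only fixed $t$, and the full range remains open.

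## 7. Conclusion

For each fixed order of independence $t\ge4$ and large $n$, we determined exactly which pairs of bases make keyed inversion mix in polynomially many rounds. For coprime bases, which include all inequivalent pairs when $n$ is prime, the number of rounds is optimal up to a factor polynomial in $n$ for constant error and every $t\le2^n-2$. Both results rest on the polynomial diameter of generating sets that contain a Singer subgroup.
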